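# Feasibility Restoration in Random-Subspace SQP: Brownian Motion and the Exact Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-subspace sequential quadratic programming (SQP) solves the linearized constraints inside a random $d$-dimensional subspace of $\mathbb R^n$. We ask whether repeating this step restores feasibility, as it always does for convex constraints in the full space. For one convex constraint and $d=1$, we show that the iterates are a Brownian motion observed at stopping times. Their limit follows the harmonic measure of the feasible set, whatever the constraint function and the nonsummable stepsize schedule. In particular, the unit ball is found with probability exactly $\|x_0\|^{2-n}$. For $n\ge4$ and $d\ge2$, a constant stepsize $\eta\le1$ gives almost sure convergence on every strictly feasible convex constraint if and only if
$$\eta\le\frac{2(n-1)(d-2)}{(n-1)(d-2)+(n-3)(n-d)}.$$
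For $n\ge3$, the unit step is safe exactly when $d>n/2$. Rejection sampling can compensate for a small $d$ only at exponential cost. For several constraints, a Stein identity yields a stepsize that converges without rejection or constraint qualification.

## I. Introduction

This paper concerns black-box programs
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,$$
for which no feasible point is known in advance. The ZO-RS-SQP method of Zhang and Zardini [1] draws a random subspace, estimates derivatives along it, and solves the SQP subproblem there. Draws with large multipliers are rejected. The analysis in [1] treats unit steps, and leaves the multiplier caps and the acceptance probability unquantified.

Restricting a gradient step to a subspace shortens it. Restricting a feasibility step lengthens it, because the linearized constraints must still be met and the extra length is spent sideways. This leads to our question: *when does the reduced step restore feasibility, and where does it end up?*

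We give three results.

1. With one direction and one convex constraint, the iteration is an exact sample of Brownian motion (Theorem 1). This determines its success probability and its limit law. Neither can be changed by a stepsize schedule.
2. For general $d$, we find the exact stepsize threshold for almost sure convergence, including the endpoint (Theorems 2 and 3). We also bound from below the cost of replacing damping by rejection (Theorem 4).
3. For $m$ convex constraints and $d\ge m+3$, we give an explicit convergent stepsize that depends on the number of active constraints (Theorem 5).

In the full space, the feasibility step for one constraint is Polyak's subgradient projection, which converges for every stepsize in $(0,2)$ [2]. Its randomized variants usually sample constraints rather than directions [3], and Newton steps along prescribed directions are studied in [4]. The constrained subspace methods of [5] and [6] require a feasible start and a projection oracle, respectively. The feasibility guarantees of [7] assume bounded iterates, which is the property at issue here.

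The closest work is [8], which analyzes sketched Polyak steps for unconstrained minimization through a one-step distance bound. We do not claim the corresponding second-moment estimate (4) as new. Theorems 2 and 3 replace this sufficient condition by a necessary and sufficient one, and Theorem 5 extends it to systems of constraints.

Three ideas are borrowed from other fields. Simulating Brownian motion by jumps to separating hyperplanes is the "walk on planes" of computational electrostatics [9]; we show that random-direction SQP performs such a walk. Logarithmic and negative-power Lyapunov functions go back to Lamperti [10]. The active-set correction in Lemma 3 is analogous to the degrees-of-freedom adjustment in statistics [11].

As in the analysis of [1], directional derivatives are taken to be exact. For quadratic functions, the two-point estimator is exact at every smoothing radius.

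## II. Preliminaries

Throughout, $1\le d<n$, $N=n-1$, and $K$ is the feasible set. The matrices $P_t$ are independent orthogonal projectors onto Haar-uniform $d$-dimensional subspaces, and $\mathcal F_t$ is the history before $P_t$ is drawn.

### A. The Reduced Subproblem

Let
$$\mathcal C(x)=\{\Delta:\ h(x)+J_h(x)\Delta=0,\ \ g(x)+J_g(x)\Delta\le0\}.$$
Without rejection, the iteration of [1] is $x_{t+1}=x_t+\eta_t\Delta_t$, where
$$\Delta_t=\arg\min\Big\{\langle\nabla f(x_t),\Delta\rangle+\tfrac L2\|\Delta\|^2:\ \Delta\in\mathcal C(x_t)\cap\operatorname{range}P_t\Big\}.\tag{1}$$
We call the step with $f\equiv0$ the *feasibility step*. Since $\Delta_t$ is the projection of $-\nabla f(x_t)/L$ onto a convex set, it differs from the feasibility step by at most $\|\nabla f(x_t)\|/L$.

### B. Random Projections of a Unit Vector

For a unit vector $e$, the variable $B=e^\top Pe$ has law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Write
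$$Pe/B=e+\kappa .$$
Then $\kappa\in e^\perp\cong\mathbb R^N$ is rotation invariant, and $X:=\|\kappa\|^2=1/B-1$ has density
$$\pi(x)\propto x^{(n-d)/2-1}(1+x)^{-n/2},\qquad x>0.\tag{2}$$
Its mean is $v=(n-d)/(d-2)$ if $d\ge3$, and $v=\infty$ if $d\le2$. For $n\ge4$, define
$$\gamma=\frac{n-3}{n-1}\,v,\qquad \eta^\star=\frac2{1+\gamma}.$$
This is the threshold in the abstract, with $\eta^\star=0$ for $d\le2$.

## III. The Random-Subspace Feasibility Iteration

For a single inequality $g\le0$ with gradient or subgradient $a_t$ at $x_t$, the feasibility step gives
$$x_{t+1}=x_t+\delta_t(e_t+\kappa_t),\qquad e_t=-\frac{a_t}{\|a_t\|},\qquad \delta_t=\eta_t\frac{[g(x_t)]_+}{\|a_t\|}.\tag{3}$$
The term $\delta_te_t$ is Polyak's step, and $\delta_t\kappa_t$ is the sideways displacement.

If $g$ is convex and $z\in K$, then $e_t^\top(z-x_t)\ge g(x_t)/\|a_t\|$. For $d\ge3$, expanding the square gives
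$$\mathbb E\big[\|x_{t+1}-z\|^2\mid\mathcal F_t\big]\le\|x_t-z\|^2-\eta_t\Big(2-\eta_t\frac{n-2}{d-2}\Big)\frac{[g(x_t)]_+^2}{\|a_t\|^2}.\tag{4}$$
Hence $\eta<2(d-2)/(n-2)$ is sufficient for convergence. Because $\kappa$ has heavy tails, the failure of this second-moment condition does not by itself imply divergence.

## IV. Convergence Analysis

Sections IV-A to IV-D treat one constraint under the following assumption.

**Assumption 1 (Convexity and strict feasibility).** The function $g:\mathbb R^n\to\mathbb R$ is convex and takes a negative value, and $g(x_0)>0$. The subgradient $a_t\in\partial g(x_t)$ and the stepsize $\eta_t\in(0,1]$ are measurable functions of $x_0,\dots,x_t$.

Along (3), convexity gives $g(x_{t+1})\ge(1-\eta_t)g(x_t)\ge0$. In particular $a_t\ne0$.

### A. One Direction per Step

We use the following classical facts about standard Brownian motion in $\mathbb R^n$ [12].

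- It hits a hyperplane at distance $\delta$ at a finite time $\tau$ with $\mathbb Ee^{-\tau/2}=e^{-\delta}$. Its displacement $w$ parallel to the hyperplane has density proportional to $(\delta^2+\|w\|^2)^{-n/2}$.
- For $n=2$, it hits every disc.
- For $n\ge3$, it tends to infinity, and from an exterior point $x_0$ it hits the unit ball with probability $\|x_0\|^{2-n}$.

**Theorem 1 (Brownian representation).** *Let $d=1$, let Assumption 1 hold, and suppose $\sum_t\eta_t=\infty$. The iteration (3) can be coupled with a Brownian motion $W$ started at $x_0$ so that*
$$x_t=W_{\tau_t},\qquad \tau_t\uparrow T_K:=\inf\{s:W_s\in K\}.$$
*Consequently, almost surely, either $T_K<\infty$ and $x_t\to W_{T_K}$, or $T_K=\infty$, $n\ge3$ and $\|x_t\|\to\infty$.*

*Proof.* Set $\tau_0=0$. Given $x_t=W_{\tau_t}$, let
$$\tau_{t+1}=\inf\{s\ge\tau_t:\ e_t^\top(W_s-x_t)=\delta_t\}.$$
For $d=1$, formula (2) says that $\kappa$ has density proportional to $(1+\|\kappa\|^2)^{-n/2}$. By the strong Markov property, $W_{\tau_{t+1}}$ therefore has the conditional law prescribed by (3).

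For $\tau_t\le s<\tau_{t+1}$, convexity gives
$$g(W_s)\ge g(x_t)+a_t^\top(W_s-x_t)>(1-\eta_t)g(x_t)\ge0 .$$
Thus $\tau_\infty:=\lim\tau_t\le T_K$.

It remains to prove equality on the event $\tau_\infty<\infty$. The process $\exp(\sum_{j<t}\delta_j-\tau_t/2)$ is a nonnegative martingale, so it has a finite limit. On this event, therefore, $\sum_t\delta_t<\infty$. Also $x_t\to W_{\tau_\infty}$, so the subgradients $a_t$ are bounded. If $g(W_{\tau_\infty})>0$, then $\delta_t\ge c\eta_t$ for some $c>0$ and all large $t$, contradicting $\sum\eta_t=\infty$. Hence $\tau_\infty=T_K$.

The last assertion follows from recurrence for $n=2$ and transience for $n\ge3$. ∎

The success probability and the limit law depend only on $K$ and $x_0$. For example, take $g(x)=\|x\|^2-1$, $n=100$ and $\|x_0\|=1.1$. The success probability is $1.1^{-98}<10^{-4}$, whether $\eta_t=1$, $\eta_t=10^{-6}$ or $\eta_t=1/(t+1)$.

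### B. Descent of the Logarithmic Distance

**Theorem 2 (Convergence up to the threshold).** *Let Assumption 1 hold with a constant stepsize $\eta\in(0,1]$. Suppose that $d\ge3$ and $\eta\le\eta^\star$, or that $(n,d)=(3,2)$. Then (3) satisfies*
$$\mathbb E\big[\log\|x_{t+1}-z\|\mid\mathcal F_t\big]\le\log\|x_t-z\|\qquad\text{for all }z\in K,\tag{5}$$
*and $x_t$ converges almost surely to a point of $K$.*

*Proof.* To prove (5), we may assume $\delta_t>0$. Translate and rescale so that $x_t=0$ and $\delta_t=1$. Then $x_{t+1}=Pe/B$, and $e^\top z=1+\beta$ with $\beta\ge1/\eta-1\ge0$. We must show that
$$\Psi(z):=\mathbb E\log\|z-Pe/B\|^2-\log\|z\|^2\le0 .$$

*Step 1: a rotation.* We have
$$B\,\|z-Pe/B\|^2=1+\operatorname{tr}(PA),\qquad A=\|z\|^2ee^\top-ze^\top-ez^\top .$$
Choose a plane containing $e$ and $z$, with coordinates $e=(1,0)$ and $z=(1+\beta,w)$. On this plane,
$$I+A=\begin{pmatrix}\beta^2+w^2&-w\\-w&1\end{pmatrix}.$$
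This matrix has determinant $\beta^2$, trace $\|z\|^2-2\beta$, and a diagonal entry equal to $1$. Its eigenvalues can therefore be written as $1/\theta\ge1$ and $\sigma=\beta^2\theta\in[0,1]$. It follows that
$$\beta\theta=\sqrt{\theta\sigma}\le1,\qquad \theta\|z\|^2=(1+\beta\theta)^2=:M_0 .$$
By rotation invariance, $1+\operatorname{tr}(PA)$ has the law of $1+(1/\theta-1)P_{11}-(1-\sigma)P_{22}$. Separately, $B$ has the law of $P_{11}$. The expected logarithm of a ratio depends only on the two marginal laws, so
$$\Psi(z)=\mathbb E\log\Big(1-\theta+\theta\,\frac{1-(1-\sigma)P_{22}}{P_{11}}\Big)-\log M_0 .\tag{6}$$

*Step 2: the case $d\ge3$.* Write $1/P_{11}=1+X$. Since $\operatorname{tr}P=d$, symmetry gives $\mathbb E[P_{22}\mid P_{11}]=(d-P_{11})/N$. Conditional Jensen in (6) yields
$$\Psi(z)\le\mathbb E\log(c_0+c_1X)-\log M_0,$$
where
$$c_1=\theta\Big(1-\frac{(1-\sigma)d}N\Big),\qquad c_0=c_1+1-\theta+\frac{\theta(1-\sigma)}N .$$
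Note that $0\le c_1\le c_0$ and $c_0>0$.

Put $q=v/N$ and $\beta^\star=(\gamma-1)/2$. The hypothesis $\eta\le\eta^\star$ gives $\beta\ge\beta^\star$. From $\gamma=v-2q$ and $(1+v)d=N+1+2v$, we obtain
$$(1+v)c_1/\theta=\gamma+\sigma(1+2q)-(1-\sigma)/N,\tag{7}$$
and hence
$$M:=c_0+c_1v=M_0+2\theta D,\qquad D:=\beta^\star-\beta+q\sigma .$$

If $D\le0$, Jensen's inequality gives $\Psi(z)\le0$. Otherwise $0<D\le q\sigma$, so $\log(M/M_0)\le2q\beta^2\theta^2/M_0$. Lemma 1 in the Appendix then gives
$$\Psi(z)\le\frac q2\left[\Big(\frac{2\beta\theta}{1+\beta\theta}\Big)^2-\Big(\frac{(1+v)c_1}M\Big)^2\right].$$
The bracket is nonpositive. Indeed, by $\beta\theta\le1$ and (7),
$$\begin{aligned}\frac{2\beta M}{1+\beta\theta}&=2\beta+2\sigma+\frac{4\beta\theta}{1+\beta\theta}D\le2(\beta+\sigma+D)\\&=\gamma+\sigma(1+2q)-(1-\sigma)\le\frac{(1+v)c_1}\theta .\end{aligned}$$

*Step 3: the case $(n,d)=(3,2)$.* Here $P=I-uu^\top$ with $u$ uniform on the sphere, so
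$$\mathbb E\frac{1-P_{22}}{P_{11}}=\mathbb E\frac{u_2^2}{u_2^2+u_3^2}=\frac12 .$$
By (6) and Jensen's inequality, $\Psi\le0$ on the plane $\beta=0$.

For $\beta>0$, the operator $\mathcal D=\sum_i\partial_{z_i}^2-\beta^{-1}\partial_\beta$ annihilates $\log\|z-e-\kappa\|^2$ for every $\kappa\in e^\perp$. Thus $\mathcal D\Psi=2/(\beta\|z\|^2)>0$, and $\Psi$ has no local maximum in $\{\beta>0\}$. Moreover, $\Psi$ is upper semicontinuous by Fatou's lemma, and
$$\Psi(z)\le2\,\mathbb E\log\big(1+\|e+\kappa\|/\|z\|\big)\to0\qquad\text{as }\|z\|\to\infty .$$
Hence $\Psi\le0$ on $\{\beta\ge0\}$. This completes the proof of (5).

*Step 4: convergence.* If $g(z)<0$, then $\|x_t-z\|$ is bounded away from zero, because $g(x_t)\ge0$. The supermartingale $\log\|x_t-z\|$ therefore has a finite limit. Applying this to $n+1$ affinely independent such points shows that $x_t$ converges. Finally, $\delta_t\le\|x_{t+1}-x_t\|\to0$ and $a_t$ is bounded, so $g(x_t)\to0$. ∎

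### C. Divergence Above the Threshold

The next result applies to the complete step (1), with an objective.

**Theorem 3 (Sharpness).** *Let $n\ge4$ and $\eta^\star<\eta\le1$. There is a strictly feasible convex $g\in C^\infty$, with bounded Lipschitz gradient and compact $K$, that has the following property. For every $f$ with bounded gradient, every $L>0$ and every $\alpha>0$, there is a starting point from which (1) with stepsize $\eta$ satisfies $\|x_t\|\to\infty$ geometrically, with probability at least $1-\alpha$.*

*Proof.* Choose $p\in(0,1)$, $\eta_1\in(0,\eta)$ and a finite $\gamma'$ such that
$$0<\gamma'<\frac{N-2-p}N\,v,\qquad\eta_1(1+\gamma')>2.\tag{8}$$
Let $\phi$ be smooth, even, convex, constant near $0$, and equal to $|s|$ for $|s|\ge1$. Writing $x=(\xi,y)\in\mathbb R\times\mathbb R^N$, set
$$g(x)=\phi(\xi)+\varepsilon\phi(\|y\|)-3,\qquad F(x)=\|y\|^{-p}\Big(1-\frac p2\min\Big\{\frac{|\xi|}{\|y\|},\varepsilon\Big\}^2\Big).$$
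Here $\varepsilon\in(0,1)$ is small enough for Lemma 2 and satisfies $\eta/(1+\varepsilon^2)>\eta_1$. Note that $\frac12\|y\|^{-p}\le F(x)\le\|y\|^{-p}$. For a large $R$, let
$$Z=\{|\xi|\le1\}\cup\{\|y\|\le R\}.$$
We show that $F$ contracts outside $Z$ and that $Z$ is rarely entered. Constants $C$ below do not depend on the current point.

*Contraction.* Fix $x\notin Z$, with $\xi>0$ by symmetry. Put
$$\hat y=\frac y{\|y\|},\qquad u=\frac\xi{\|y\|},\qquad\lambda=\frac{\eta\,g(x)}{(1+\varepsilon^2)\|y\|}.$$
Then $\nabla g(x)=(1,\varepsilon\hat y)$, and for large $R$ we have $\eta_1(u+\varepsilon)\le\lambda\le u+\varepsilon$. Identify $\kappa=\kappa_1\hat y+\kappa_\perp\in\mathbb R^N$ isometrically with
$$\kappa_1\frac{(-\varepsilon,\hat y)}{\sqrt{1+\varepsilon^2}}+(0,\kappa_\perp)\in\nabla g(x)^\perp .$$
The feasibility step (3) leads to $\tilde x=\|y\|(\tilde\xi,\tilde y)$, where
$$\tilde\xi=u-\lambda-\varepsilon\lambda\kappa_1,\qquad\tilde y=(1-\varepsilon\lambda+\lambda\kappa_1)\hat y+\sqrt{1+\varepsilon^2}\,\lambda\kappa_\perp .\tag{9}$$
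Lemma 2 and homogeneity give $\mathbb EF(\tilde x)\le(1-\varepsilon^3)F(x)$.

The actual successor $x_+$ lies within $b_0=\sup\|\nabla f\|/L$ of $\tilde x$. Since $\log F$ has local Lipschitz constant $O(1/\|y\|)$, we have $F(x_+)\le(1+O(1/R))F(\tilde x)$ whenever $x_+\notin Z$. We can therefore fix $R$ so that
$$\mathbb E[F(x_+);\,x_+\notin Z]\le(1-\varepsilon^3/2)F(x).\tag{10}$$

*Entering $Z$.* If $x_+\in Z$, then $\|y\|\|\tilde y\|\le R+b_0$ or $\|y\||\tilde\xi|\le1+b_0$. The first event has probability at most $CF(x)$, by Markov's inequality for $F(\tilde x)$.

Since $\lambda\ge\eta_1\varepsilon$, the second event confines $\kappa_1$ to an interval of length $C/\|y\|$. The ratio $\kappa_1/\sqrt X$ is independent of $X$ and has a bounded density, because $N\ge3$. This event therefore has probability at most
$$\mathbb E\min\Big\{1,\frac C{\|y\|\sqrt X}\Big\}\le C\|y\|^{-p}\,\mathbb EX^{-p/2}.$$
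The last moment is finite by (2), as $p<1\le n-d$. Thus $\mathbb P(x_+\in Z)\le CF(x)$.

*Conclusion.* Start at $x_0=(2,y_0)$ with $\|y_0\|>R$, and let $\zeta$ be the entrance time of $Z$. By (10),
$$\mathbb E[F(x_t);\,t<\zeta]\le(1-\varepsilon^3/2)^tF(x_0).$$
Summing over $t$ gives $\mathbb P(\zeta<\infty)\le2C\varepsilon^{-3}\|y_0\|^{-p}$, which is below $\alpha$ for large $\|y_0\|$. On $\{\zeta=\infty\}$, Markov's inequality and the Borel–Cantelli lemma show that $F(x_t)\to0$ geometrically. ∎

**Corollary 1 (The unit step).** *With $\eta_t=1$, the iteration (3) converges almost surely to a feasible point for every instance satisfying Assumption 1 if and only if $d>n/2$ or $n=2$.*

*Proof.* For $n\ge4$, the inequality $\eta^\star\ge1$ is equivalent to $2d\ge n+1$, so Theorems 2 and 3 apply. Theorem 1 covers $(n,d)=(2,1)$ and $(3,1)$. Theorem 2 covers $(3,2)$. ∎

### D. Acceptance Rate

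One may hope to keep a large stepsize by discarding bad subspaces. The following bound holds for every rejection rule, including multiplier caps.

**Theorem 4 (Cost of rejection).** *Apply (3) with a constant stepsize $\eta$ to $g(x)=\|x\|-1$, and suppose*
$$\rho:=\frac{\eta n}{2d}\Big(1-\frac1{\|x_0\|}\Big)>1 .$$
*Under any rule for accepting or rejecting draws, the probability of producing an iterate of norm less than $\|x_0\|$ within $S$ draws is at most $S\exp\big(-\frac d2(\rho-1-\log\rho)\big)$.*

*Proof.* A draw at $x$ proposes a point $x_+$ with
$$\|x_+\|^2=\|x\|^2-2\eta g(x)\|x\|+\eta^2g(x)^2/B .$$
If $\|x\|\ge\|x_0\|$, the norm can decrease only when $B>\eta g(x)/(2\|x\|)\ge\rho d/n$. By [13, Lemma 2.2], for $\rho>1$,
$$\mathbb P(B\ge\rho d/n)\le\exp\big(-\tfrac d2(\rho-1-\log\rho)\big).$$
A union bound over the draws completes the proof. ∎

Thus, for $\eta=1$, any fixed ratio $d/n<1/2$ and a sufficiently distant start, exponentially many draws in $n$ are needed. The iterates never enter the open unit ball, so $g$ may be smoothed at the origin.

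**Remark 1 (Affine equalities).** Suppose there are also $m_e<d$ independent affine equalities, satisfied by $x_0$. The sampled subspace meets their null space in a Haar subspace of dimension $d-m_e$. The preceding results then apply within the affine solution set, with $(n-m_e,d-m_e)$ in place of $(n,d)$. The Brownian case is $d=m_e+1$, the smallest dimension admitted in [1, Theorem 1].

### E. Convergence Rate for Several Constraints

Now let there be $m\ge1$ constraints in total. Let $k_t$ be the rank of the linearized constraints that are active at $\Delta_t$. Almost surely, it can be read from the reduced Jacobians. Let $\Delta_t^\circ$ be the minimum-norm point of $\mathcal C(x_t)$, which is the full-space feasibility step.

**Theorem 5 (Convergence without rejection).** *Let $h$ be affine, each $g_i$ convex and finite, $K\neq\emptyset$, $f\equiv0$ and $d\ge m+3$. Use the stepsize*
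$$\eta_t=\frac{(d-1-m)(n-1-k_t)}{(n-2)^2}.$$
*Then, almost surely, every subproblem (1) is feasible and $x_t$ converges to a point of $K$. Moreover,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\Delta_t^\circ\|^2\le\frac{(n-2)(d-2)}{(d-1-m)^2}\cdot\frac{\operatorname{dist}(x_0,K)^2}T .$$

*Proof.* Fix $z\in K$ and condition on $\mathcal F_t$. By convexity, $z-x_t\in\mathcal C(x_t)$. Lemma 3 shows that (1) is feasible almost surely and that
$$\mathbb E\big[(n-1-k_t)\Delta_t^\top(z-x_t)\big]\ge(d-1-m)\,\mathbb E\|\Delta_t\|^2 .$$
Since $k_t\ge1$ whenever $\Delta_t\ne0$, expanding the square gives
$$\mathbb E\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\frac{(d-1-m)^2}{(n-2)^2}\,\mathbb E\|\Delta_t\|^2 .$$
If $\Delta_t^\circ\neq0$, then $\mathcal C(x_t)$ lies in a half-space at distance $\|\Delta_t^\circ\|$ from the origin. Section II-B therefore gives
$$\mathbb E\|\Delta_t\|^2\ge(1+v)\|\Delta_t^\circ\|^2=\frac{n-2}{d-2}\|\Delta_t^\circ\|^2 .$$
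Telescoping proves the stated bound and shows that $\Delta_t^\circ\to0$ almost surely.

By supermartingale convergence, almost surely $\|x_t-z\|$ converges for all $z$ in a countable dense subset of $K$, and hence for all $z\in K$. The iterates and Jacobians are therefore bounded, so the constraint violations are $O(\|\Delta_t^\circ\|)$. Every cluster point $z$ thus lies in $K$, and then $\|x_t-z\|\to0$. ∎

**Remark 2 (On the subspace dimension).** For $d\ge2m+2$, the dimension factor in Theorem 5 is at most $4n/d$. The total number of directional derivatives is then within a factor of four of the corresponding full-space bound. No constraint qualification is used, so a convex program with known, attained optimal value $f^\star$ is covered by adding the constraint $f-f^\star\le0$.

## V. Conclusion and Future Work

For one convex constraint, we determined exactly which constant stepsizes in $(0,1]$ guarantee that the random-subspace feasibility step converges. One direction produces Brownian motion. When $n\ge4$, three directions are the fewest for which any constant stepsize is always safe, and the unit step needs more than half of all directions.

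The convergence results concern the feasibility step. They do not cover a general objective with unknown optimal value, or the Armijo variant of [1], which chooses its stepsize from function values along the sampled step. The exact threshold for several constraints, and for stepsizes above one, remains open.

## References

[1] R. Zhang and G. Zardini, "Random-subspace sequential quadratic programming for constrained zeroth-order optimization," arXiv:2604.02202, 2026.

[2] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, 1969.

[3] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, 2011.

[4] Y. Levin and A. Ben-Israel, "Directional Newton methods in $n$ variables," *Math. Comp.*, vol. 71, 2002.

[5] R. Nozawa, P.-L. Poirion, and A. Takeda, "Randomized subspace gradient method for constrained optimization," arXiv:2307.03335.

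[6] Y. Chen, W. Hare, and A. Wiebe, "CLARSTA: A random subspace trust-region algorithm for convex-constrained derivative-free optimization," arXiv:2506.20335.

[7] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li, "Zeroth-order constrained optimization from a control perspective via feedback linearization," arXiv:2509.24056.

[8] "Randomized subspace gradient descent without smoothness information: Adapting to matrix smoothness," arXiv:2612.46709.

[9] M. L. Mansfield, J. F. Douglas, and E. J. Garboczi, "Intrinsic viscosity and the electrical polarizability of arbitrarily shaped objects," *Phys. Rev. E*, vol. 64, 061401, 2001.

[10] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[11] P. C. Bellec and C.-H. Zhang, "De-biasing the lasso with degrees-of-freedom adjustment," *Bernoulli*, vol. 28, 2022.

[12] P. Mörters and Y. Peres, *Brownian Motion*. Cambridge University Press, 2010.

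[13] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

## Appendix

**Lemma 1 (A gap in Jensen's inequality).** *Let $d\ge3$, $0\le c_1\le c_0$, $c_0>0$ and $M=c_0+c_1v$. Then*
$$\mathbb E\log(c_0+c_1X)\le\log M-\frac v{2N}\Big(\frac{(1+v)c_1}M\Big)^2 .$$

*Proof.* Put $a=(d-2)/2\ge\frac12$. The density (2) satisfies
$$\big(x(1+x)\pi(x)\big)'=a(v-x)\pi(x),$$
and $x(1+x)\pi(x)$ vanishes at $0$ and at $\infty$. For $0<s\le1$, let $V=X/(1+sX)$ and $\psi=\mathbb EV$. Integration by parts against $1/(1+sx)$ gives
$$a\big(v-(1+sv)\psi\big)=s\,\mathbb E\big[V+(1-s)V^2\big].$$
Let $\psi_0=v/(1+sv)$. Substituting $V^2\ge\psi_0^2+2\psi_0(V-\psi_0)$ and rearranging, we obtain
$$(\psi_0-\psi)(1+sv)\Big[a+\frac s{1+sv}+\frac{2(1-s)sv}{(1+sv)^2}\Big]\ge\frac{sv(1+v)}{(1+sv)^2}.$$
The bracket is positive and at most
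$$a+\frac1{1+v}+\frac12\le2a+\frac1{1+v}=\frac N{1+v}.$$
Therefore
$$\frac d{ds}\big[\log(1+sv)-\mathbb E\log(1+sX)\big]=\psi_0-\psi\ge\frac{v(1+v)^2}N\cdot\frac s{(1+sv)^3}.$$
The last factor has antiderivative $s^2/(2(1+sv)^2)$. Integrating from $0$ to $c_1/c_0$ proves the claim. ∎

**Lemma 2 (Outward drift).** *Let $N\ge3$, $0<p<1$, and assume (8). Let $F$ be as in the proof of Theorem 3, and define $(\tilde\xi,\tilde y)$ by (9). For all sufficiently small $\varepsilon$, all $u\ge0$ and all $\lambda\in[\eta_1(u+\varepsilon),u+\varepsilon]$,*
$$\mathbb EF(\tilde\xi,\tilde y)\le F(u,\hat y)-\varepsilon^3 .$$

*Proof.* The function $\|y\|^{-p}$ is superharmonic on $\mathbb R^N$, with Laplacian $-p(N-2-p)\|y\|^{-p-2}$. Its mean over the sphere of radius $r$ about $\hat y$ is thus strictly decreasing in $r$. As $r\to0$, this mean equals
$$1-\frac{p(N-2-p)}{2N}r^2+o(r^2).$$
Hence $\omega(\lambda):=\mathbb E\|\hat y+\lambda\kappa\|^{-p}$ is strictly decreasing, with $\omega(0)=1$. By Fatou's lemma and (8),
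$$\omega(\lambda)\le1-\tfrac p2\gamma'\lambda^2\qquad\text{for small }\lambda .$$
The mean over a sphere of radius $r$ with any center $c$ is symmetric in $(r,\|c\|)$, so it is at most $r^{-p}$. Since $\|\tilde y\|\ge\|(1-\varepsilon\lambda)\hat y+\lambda\kappa\|$, we obtain
$$\mathbb E\|\tilde y\|^{-p}\le\lambda^{-p}\,\mathbb EX^{-p/2},\qquad\mathbb E\|\tilde y\|^{-p}\le(1-\varepsilon\lambda)^{-p}\omega(\lambda)\quad\text{if }\varepsilon\lambda<1.\tag{11}$$

Suppose the lemma fails along a sequence of triples $(\varepsilon,u,\lambda)$ with $\varepsilon\to0$. Write $G=\mathbb EF(\tilde\xi,\tilde y)-F(u,\hat y)$, so that $G>-\varepsilon^3$. After passing to a subsequence, one of three cases holds.

*Case 1: $\lambda$ tends to a limit in $(0,\infty]$.* By (11), $\limsup\mathbb EF(\tilde\xi,\tilde y)<1$, whereas $F(u,\hat y)\to1$. Thus $\limsup G<0$.

*Case 2: $\lambda\to0$ and $\lambda/\varepsilon\to\infty$.* By (11), $G\le-\frac p2\gamma'\lambda^2+o(\lambda^2)$.

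*Case 3: $\lambda/\varepsilon\to\ell<\infty$ and $u/\varepsilon\to b$, with $\eta_1(1+b)\le\ell\le1+b$.* For each fixed $\kappa$, we have $\|\tilde y\|\to1$ and $\tilde\xi/\varepsilon\to b-\ell$. Fatou's lemma and (11) give
$$\limsup\frac{2G}{p\varepsilon^2}\le2\ell-\gamma'\ell^2+\min\{b,1\}^2-\min\{|b-\ell|,1\}^2 .$$
The last two terms together are at most $b^2-(b-\ell)^2$. When $|b-\ell|\le b$, this holds because $s\mapsto\min\{s,1\}$ is $1$-Lipschitz. Otherwise $b<\ell-b\le1$, and equality holds. The right side is therefore at most
$$2\ell(1+b)-(1+\gamma')\ell^2\le\ell^2\big(2/\eta_1-1-\gamma'\big)<0 .$$

Each case contradicts $G>-\varepsilon^3$. ∎

**Lemma 3 (Stein identity for the reduced step).** *Let $\mathcal C$ be a nonempty polyhedron whose constraint matrix has rank $r\le d-3$. Almost surely, $\mathcal C\cap\operatorname{range}P$ is nonempty. Let $\Delta$ be its minimum-norm point, and let $k\le r$ be the rank of the constraints active at $\Delta$. There is a random vector $y$ such that $y^\top z\ge\|\Delta\|^2$ for all $z\in\mathcal C$, and*
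$$\mathbb E[(n-1-k)\Delta]=\mathbb E[(d-1-k)y].$$
*In particular, $\mathbb E[(n-1-k)\Delta^\top z]\ge(d-1-r)\,\mathbb E\|\Delta\|^2$ for all $z\in\mathcal C$, and these expectations are finite.*

*Proof.* If $0\in\mathcal C$, take $y=0$. Otherwise, let the columns of $Q$ be an orthonormal basis of the constraint row space, and put $S=Q^\top PQ$. The matrix $S$ is invertible outside a closed algebraic subset of the Grassmannian of codimension $d-r+1\ge4$.

*Construction of $y$.* The shortest vector of $\operatorname{range}P$ with $Q^\top\Delta=\zeta$ is $PQS^{-1}\zeta$, and its squared norm is $\zeta^\top S^{-1}\zeta$. Let $\zeta$ minimize this form over $Q^\top\mathcal C$, and set $y=QS^{-1}\zeta$. Then $\Delta=Py$, and optimality gives
$$y^\top z\ge y^\top\Delta=\|\Delta\|^2\qquad(z\in\mathcal C).$$
By strong convexity, $y$ is locally Lipschitz in $P$ wherever $S$ is invertible.

*Its derivative.* Suppose $\Delta$ lies in the relative interior of a face with affine hull $\{z:R^\top z=b\}$, where $R$ has $k$ orthonormal columns. Optimality forces $y\in\operatorname{range}R$, so
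$$y=HRb,\qquad H:=R(R^\top PR)^{-1}R^\top .$$
We have $HPH=H$, $HPy=y$ and $\operatorname{tr}(HP)=k$.

For a matrix $A$, let $\partial_A$ denote differentiation as the subspace moves by $e^{sA}$, and write $P^\perp=I-P$. Then $\partial_AP=P^\perp AP+PA^\top P^\perp$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set. Since there are finitely many faces, almost everywhere
$$\partial_Ay=-H\big(P^\perp AP+PA^\top P^\perp\big)y.\tag{12}$$

*Integrability.* Put $\Lambda=\operatorname{tr}S^{-1}\ge1$. Then $\|H\|\le\Lambda$ and $\|HP\|\le\Lambda^{1/2}$. Hence $\|y\|\le C\Lambda$, $\|\Delta\|^2\le C\Lambda$ and $\|\partial_Ay\|\le C\|A\|\Lambda^{3/2}$, with $C$ depending only on $\mathcal C$.

The entry $(S^{-1})_{jj}$ is the minimum squared norm above when $\zeta$ is the $j$th coordinate vector. Restrict to the orthogonal complement of the other $r-1$ columns of $Q$. Section II-B shows that this entry has the law of $1+X$ with dimensions $(n-r+1,d-r+1)$. Since $d-r+1>3$, formula (2) gives $\mathbb E\Lambda^{3/2}<\infty$.

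Thus $y$ and its gradient are integrable. The exceptional set has codimension at least two, so $y$ belongs to the Sobolev space $W^{1,1}$ of the Grassmannian.

*Integration by parts.* Realize $P$ as the projector onto the range of a standard Gaussian $n\times d$ matrix $\Gamma$. Then $\mathbb E[\Gamma\Gamma^\top\mid P]=nP$. Gaussian integration by parts along the vector field $A\Gamma$ gives
$$\mathbb E[\partial_A\varphi]=\mathbb E\big[\varphi\,\big(n\operatorname{tr}(AP)-d\operatorname{tr}A\big)\big]$$
for smooth $\varphi(P)$, and by density for all $\varphi\in W^{1,1}$.

Fix $z\in\mathbb R^n$. Take $\varphi=y_i$ and $A=z\mathbf e_i^\top$, where $\mathbf e_i$ is the $i$th coordinate vector, and sum over $i$. The right side becomes $\mathbb E[(n\Delta-dy)^\top z]$. By (12), the left side is the expectation of
$$-(Py)^\top HP^\perp z-\operatorname{tr}(HP)\,z^\top P^\perp y=-(1+k)(y-\Delta)^\top z .$$
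Equating the two sides and rearranging proves the identity. ∎
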